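# Steering Structural Balance via Self-Appraisals: Three Controllers and a Parity Law for Generic Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure-influence model of structural balance sets all self-appraisals to zero. We ask how much of the outcome the self-appraisals could decide, and we treat them as control inputs with no bound on their size. For almost every unbalanced asymmetric network, any three individuals who form an unbalanced triad can attain every faction structure that the whole group can attain, while all the others follow the pure-influence rule. If the network size $n$ is odd, they can attain all $2^{n-1}$ structures. If $n$ is even, balance is attainable exactly when certain minors of the initial matrix take both signs, and the only further restriction is possibly the parity of the faction sizes. In contrast, every complete symmetric network has an unattainable structure. The proofs represent the dynamics by $n$ planar vectors that sweep area at equal rates.

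## 1 Introduction

#### Problem description and motivation

A signed network is structurally balanced when it consists of one friendly faction or of two mutually hostile ones [2, 3]. In the influence model $\dot X=X^2$ [4, 5], the appraisal $x_{ij}$ evolves through third parties and through the self-appraisals $x_{ii}$ and $x_{jj}$. Cisneros-Velarde, Friedkin, Proskurnikov and Bullo [1] point out that Heider's theory prescribes no law for the self-appraisals. They set them to zero and obtain the *pure-influence model* $\dot X=X^2-\operatorname{diag}(X^2)$. In their simulations, this change makes balance far more frequent for asymmetric initial conditions.

The two models are two choices of self-appraisals among many. We ask what all the choices together can do: *which networks, and which factions, can be produced from a given network by self-appraisals alone, and how many individuals must take part?* This form of control looks weak. A self-appraisal only rescales the ties of its owner, so it cannot directly change any sign.

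#### Related work

For $\dot X=X^2$ with symmetric data, the leading eigenvector determines the factions [5]. With asymmetric data, balance typically fails [6, 7]. For the pure-influence model, [1] classifies the symmetric equilibria and proves convergence results for symmetric and scale-symmetric data. The review [8] notes that the effect of self-loops on convergence remains unclear.

The control results known to us act on interpersonal ties. Summers and Shames [9] show that one individual in a symmetric network can impose any factions by perturbing an entire row and column of $X$. Groups of such individuals are treated in [10]. Wongkaew et al. [11] control a Heider model through an added leader. Control through influence weights, which is closer to our mechanism, has been studied for opinion dynamics [12]. We know of no earlier description of what self-appraisals alone can reach.

Several tools are borrowed. Section 3 adapts the classical linearization of Riccati equations [13]. The underlying action of $SL_2(\mathbb R)^n$ is familiar from the theory of principal minors [14]. Its elementary move is a weighted local complementation, and the invariants of Section 6 refine the invariance of cut-rank under such moves [15]. Section 5 uses the enlargement technique of geometric control [16].

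#### Contributions

Throughout, the inputs are continuous, may depend on the whole initial matrix, and obey no prescribed bound.

First, we represent every solution, for every input, by a motion of $n$ planar vectors (Theorem 3.3). For zero input this motion is Hamiltonian.

Second, we find the exact reachable set when all individuals are controlled, for almost every network that is neither balanced nor antibalanced (Theorem 4.4). It is an explicit orbit with the closure of the antibalanced networks removed. We also find the reachable set of every symmetric network (Theorem 4.5).

Third, and mainly, we show that three inputs suffice for every network size (Theorem 5.1). For almost every unbalanced network, any unbalanced triad attains the same faction structures as the whole group.

Finally, for almost every unbalanced network these structures obey a parity law (Theorem 6.2). For independent entries with symmetric densities, a triad can attain all of them with probability at least $1-4(3/4)^{n/2}$ (Corollary 6.3).

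#### Paper organization

Section 2 fixes notation, and Section 3 introduces the model and its representation. Sections 4 and 5 treat control by everyone and by a triad. Section 6 describes the attainable factions, and Section 7 concludes. Longer technical proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Appraisal matrices and balance

Let $n\ge3$ and $[n]=\{1,\dots,n\}$. Let $\mathcal Z$ be the space of real $n\times n$ matrices with zero diagonal, and put $\operatorname{off}(M)=M-\operatorname{diag}(M)$. We write $x_{i*}$ for a row of $X$, $X[P,Q]$ for a submatrix, and $X[P]=X[P,P]$. Vector inequalities are entrywise. For $p,q\in\mathbb R^2$, $p\wedge q$ is their determinant. A matrix in $\mathcal Z$ is *complete* if no off-diagonal entry vanishes.

**Definition 2.1 (Balance).** A *faction structure* is a vector $\sigma\in\{\pm1\}^n$, up to overall sign. The matrix $X$ is *balanced with structure $\sigma$* if $\sigma_i\sigma_jx_{ij}>0$ for all $i\ne j$. It is *antibalanced* if $-X$ is balanced. In any dimension, $\mathcal A$ denotes the closure of the set of antibalanced matrices. *Switching* by $\sigma$ is the map $x_{ij}\mapsto\sigma_i\sigma_jx_{ij}$.

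For even $n$, we call $\sigma$ *even* if $\prod_i\sigma_i=1$, that is, if both factions have even size. Otherwise we call it *odd*.

**Definition 2.2 (Notions of asymmetry).** A pair $\{i,j\}$ is *discordant* if $x_{ij}x_{ji}<0$. For distinct $i,j,k$, let
$$\tau_{ijk}(X)=x_{ij}x_{jk}x_{ki}-x_{ji}x_{ik}x_{kj}.$$
The matrix $X\in\mathcal Z$ is

1. *scale-symmetric* [1] if $X\Gamma$ is symmetric for some positive diagonal $\Gamma$;
2. *twisted* if it is complete and no $\tau_{ijk}$ vanishes;
3. *generic* if its off-diagonal entries are algebraically independent over $\mathbb Q$.

Almost every matrix is generic, and generic matrices are twisted.

**Lemma 2.1 (Networks without discordant pairs).** Let $X$ be complete with no discordant pair.

(i) $X$ is balanced if and only if all products $x_{ij}x_{jk}x_{ki}$ over distinct indices are positive. It is antibalanced if and only if all are negative.

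(ii) If, for one index $i$, all $\tau_{ijk}$ vanish, then $X$ is scale-symmetric.

*Proof.* Statement (i) is the structure theorem of [3], applied to $X$ and $-X$. For (ii), take $\gamma_i=1$ and $\gamma_j=x_{ji}/x_{ij}$. The equation $x_{jk}\gamma_k=x_{kj}\gamma_j$ is then equivalent to $\tau_{ijk}=0$. ∎

In particular, every complete unbalanced $X$ has an *unbalanced triad*, meaning a three-element set $K$ for which $X[K]$ is not balanced.

### 2.2 An invariance theorem

We use Nagumo's theorem [17] in the following form. Let $C$ be relatively closed in an open set $\Omega\subseteq\mathbb R^d$. The vectors $v$ with $\liminf_{t\downarrow0}\operatorname{dist}(x+tv,C)/t=0$ form a closed cone, the *tangent cone* at $x\in C$. If a locally Lipschitz vector field lies in this cone at every point of $C$, then its forward solutions from $C$ remain in $C$ as long as they exist in $\Omega$.

## 3 The model and its representation by planar motions

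### 3.1 Self-appraisals as inputs

**Definition 3.1 (Controlled influence model).** For a continuous input $s(t)\in\mathbb R^n$, the model on $\mathcal Z$ is
$$\dot x_{ij}=(s_i+s_j)x_{ij}+\sum_{k\ne i,j}x_{ik}x_{kj},\qquad i\ne j. \tag{1}$$
Let $\mathcal R_K(X)$ be the set of states reached from $X$ at positive times by inputs with $s_j\equiv0$ for $j\notin K$, and let $\mathcal R=\mathcal R_{[n]}$. A faction structure is *attainable by $K$* if $\mathcal R_K(X)$ contains a balanced matrix with that structure.

The zero input gives the pure-influence model. The input generated by $\dot s_i=s_i^2+\sum_{k\ne i}x_{ik}x_{ki}$ gives the model $\dot X=X^2$.

**Lemma 3.1 (Irreversibility).** Under any input, a balanced solution keeps its faction structure, and a solution that starts outside $\mathcal A$ never enters $\mathcal A$.

*Proof.* Equation (1) commutes with switching. While all off-diagonal entries are positive, $x_{ij}\exp(-\int(s_i+s_j))$ increases, so no entry reaches zero. By continuous dependence, the closure of the balanced matrices is also forward invariant. The second claim follows because $-X(T-t)$ solves (1) with input $-s(T-t)$. ∎

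### 3.2 The orbit of a network

Fix $X\in\mathcal Z$. For $p=(p_1,\dots,p_n)$ with $p_i=(a_i,b_i)\in\mathbb R^2$, set
$$U_X(p)=\operatorname{diag}(a)-\operatorname{diag}(b)X,\qquad f_X(p)=\det U_X(p).$$
The function $f_X$ is linear in each $p_i$. When $f_X(p)\neq0$, choose $q_i$ with $p_i\wedge q_i=1$ and define
$$\Phi_X(p)=\operatorname{off}\big(-U_X(q)U_X(p)^{-1}\big).$$
Adding $tp_i$ to $q_i$ only subtracts $t$ from the $i$th diagonal entry of the matrix in parentheses. Hence $\Phi_X$ is well defined, and exactly one choice $q=q(p)$ makes that diagonal vanish. By Cramer's rule it is
$$q_i(p)=\frac1{f_X}\Big(-\frac{\partial f_X}{\partial b_i},\ \frac{\partial f_X}{\partial a_i}\Big). \tag{2}$$
We drop the subscript $X$ when it is clear. At the point $p^0$ with all $p^0_i=(1,0)$, we have $f=1$, $q_i=(0,1)$ and $\Phi=X$.

**Definition 3.2 (Orbit).** The *orbit* of $X$ is $\mathcal O(X)=\{\Phi_X(p): f_X(p)>0\}$.

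**Lemma 3.2 (Properties of $\Phi$).** Let $f(p)\ne0$, $Y=\Phi(p)$ and $q=q(p)$.

(i) Replacing each $p_i$ by $\rho_ip_i$, with $\rho_i\ne0$, multiplies $f$ by $\prod_i\rho_i$ and divides $y_{ij}$ by $\rho_i\rho_j$.

(ii) If $p'_i=\alpha_ip_i+\beta_iq_i$ and $r_i=(\alpha_i,\beta_i)$, then $f_X(p')=f_X(p)f_Y(r)$. When this is nonzero, $\Phi_X(p')=\Phi_Y(r)$. In particular, changing only $p_i$ and $p_j$ multiplies $f$ by
$$\alpha_i\alpha_j-y_{ij}y_{ji}\beta_i\beta_j. \tag{3}$$

(iii) If $p_i=(1,b_i)$ for all $i$ and $B=\operatorname{diag}(b)$, then $Y$ equals
$$\Psi_X(b):=\operatorname{off}\big(X(I-BX)^{-1}\big).$$
For any $p$, replacing one $p_k$ by $p_k+\beta q_k$ preserves $f$ and acts by
$$y_{ij}\mapsto y_{ij}+\beta y_{ik}y_{kj}\qquad(i\ne j). \tag{4}$$

(iv) The function $f_{ij}=fy_{ij}$ is a polynomial, independent of $p_i,p_j$ and linear in every other $p_k$. The determinant of $f_{ij}$ and $f_{ji}$, as linear forms in $p_k$, is $f^2\tau_{ijk}(Y)$. So if $\tau_{ijk}(Y)\neq0$, an open arc of directions of $p_k$ makes $f_{ij}f_{ji}<0$.

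(v) If $Y[N]$ is scale-symmetric, $p'$ agrees with $p$ outside $N$, and $f(p')\ne0$, then $\Phi(p')[N]$ is scale-symmetric.

The proof is in Appendix A.

### 3.3 Transcription of the model

**Theorem 3.3 (Equal-area representation).** The solutions of (1) from $X$ are exactly the curves $\Phi_X(p(t))$, where $p$ is a $C^1$ path with
$$p(0)=p^0,\qquad f_X(p(t))>0,\qquad p_i\wedge\dot p_i=1\quad\text{for all }i.$$
The path and the input are related by $\dot p_i=q_i(p)-s_ip_i$.

*Proof.* Let $Y(t)$ be a solution. Put $S=\operatorname{diag}(s)$ and $\Delta=\operatorname{diag}(Y^2)=\operatorname{diag}(\delta)$, so that
$$\dot Y=Y^2+SY+YS-\Delta. \tag{5}$$
Solve the linear systems
$$\dot p_i=q_i-s_ip_i,\qquad \dot q_i=\delta_ip_i+s_iq_i \tag{6}$$
from $p_i=(1,0)$ and $q_i=(0,1)$. They preserve $p_i\wedge q_i=1$. The matrices $U=U_X(p)$ and $V=-U_X(q)$ satisfy $\dot U=-V-SU$ and $\dot V=-\Delta U+SV$. Therefore
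$$\tfrac{d}{dt}(V-YU)=(S+Y)(V-YU).$$
Since $V-YU$ vanishes initially, $V=YU$. Then $\dot U=-(Y+S)U$, so $\det U>0$. Thus $Y=\Phi(p)$ and $q=q(p)$.

Conversely, take a path as in the statement and put $q=q(p)$. Since $p_i\wedge(\dot p_i-q_i)=0$, the first equation in (6) defines a continuous $s_i$. Differentiating $p_i\wedge q_i=1$ gives the second equation for some $\delta_i$. Hence $Y=VU^{-1}$ has zero diagonal and satisfies (5), whose off-diagonal part is (1). ∎

By (2), for zero input the motion of $p$ is Hamiltonian, with Hamiltonian $\log f_X$.

We now pass to angles. Write $f(\theta)$, $f_{ij}(\theta)$ and $\Phi(\theta)$ for the values at $p_i=(\cos\theta_i,\sin\theta_i)$, and let $\Theta=\{\theta\in\mathbb R^n:f(\theta)>0\}$. A pair is *discordant at $\theta$* if $f_{ij}(\theta)f_{ji}(\theta)<0$. A *monotone path* is a continuous path in $\Theta$ whose coordinates are nondecreasing. Its endpoints are read modulo $2\pi$.

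**Corollary 3.4 (Monotone paths are realizable).** Suppose a monotone path from $0$ to $\theta$ moves every coordinate. Then, for every $p$ with angles $\theta$ and every $T>0$, some input steers $X$ to $\Phi(p)$ at time $T$.

*Proof.* Parametrize the path by $[0,T]$. Approximate it uniformly by a smooth path with the same endpoints, positive derivatives, $\dot\theta_i(0)=1$ and $\dot\theta_i(T)=|p_i|^{-2}$. To do so, take a polygonal approximation, mix in the straight segment with a small weight, adjust the slopes on short end intervals, and round the corners. The new path lies in the open set $\Theta$. Apply Theorem 3.3 to $p_i(t)=\dot\theta_i^{-1/2}(\cos\theta_i,\sin\theta_i)$. ∎

## 4 Reachability with all self-appraisals

### 4.1 Technical results

The angles can only increase. A discordant pair, however, can complete a full turn.

**Lemma 4.1 (A discordant pair moves freely).** Let $\{i,j\}$ be discordant at $\theta\in\Theta$, and let $\theta'\in\Theta$ agree with $\theta$ outside $\{i,j\}$. Then a monotone path that moves only $\theta_i,\theta_j$ leads from $\theta$ to $\theta'$.

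*Proof.* In (3), put $\omega=\sqrt{-y_{ij}y_{ji}}$. Let $\psi_i,\psi_j$ be the arguments of $(\alpha_i,\omega\beta_i)$ and $(\alpha_j,\omega\beta_j)$. These are increasing reparametrizations of the two circles, and $f>0$ means $\cos(\psi_i-\psi_j)>0$. The starting point is $(0,0)$. The target has a representative with $\psi_i,\psi_j>0$ and $|\psi_i-\psi_j|<\pi/2$. Join the two by a segment. ∎

This freedom spreads from one pair to a whole group.

**Lemma 4.2 (Discordant states communicate).** Let $\theta,\theta'\in\Theta$ agree outside $N$, and let each have a discordant pair inside $N$. Consider the slice obtained by fixing the coordinates outside $N$. Assume that no $f_{ij}$ with $i,j\in N$ vanishes identically on it. Then a monotone path leads from $\theta$ to $\theta'$ and moves exactly the coordinates in $N$.

*Proof.* The zero sets of $f$ and of these $f_{ij}$ are null in the slice. Hence some grid $\zeta+\pi\mathbb Q^N$ in the slice avoids them all. Increase the $N$-coordinates of $\theta$ slightly and decrease those of $\theta'$ slightly, so that both points lie on the grid. It suffices to join the new points by any monotone path in the slice.

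Let $\mathcal G$ be the set of grid points, with either sign of $f$, that have a discordant pair in $N$. A *move* assigns arbitrary grid values to the two coordinates of such a pair. The pair stays discordant by Lemma 3.2(iv).

*Step 1: passing discordance on.* Let $\{i,j\}$ be discordant and let $k\in N$ be a third index. If $\tau_{ijk}\ne0$, a move of $\theta_i$ makes $\{j,k\}$ discordant. If $\tau_{ijk}=0$, then
$$(y_{ij}y_{ji})(y_{jk}y_{kj})(y_{ki}y_{ik})=(y_{ij}y_{jk}y_{ki})^2>0,$$
so $\{i,k\}$ or $\{j,k\}$ is discordant already.

*Step 2: moves connect $\mathcal G$.* Let $\eta,\eta'\in\mathcal G$ agree outside a set $M\subseteq N$ that contains a discordant pair of each. We induct on $|M|$. If $|M|=2$, one move suffices.

Otherwise, fix a discordant pair of $\eta'$ in $M$ and choose $j\in M$ outside it. By Step 1 we may assume that some $\{i,j\}\subseteq M$ is discordant at $\eta$. Make a move so that $\eta_j=\eta'_j$, and put $M'=M\setminus\{j\}$.

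The matrix $\Phi(\eta')[M']$ has a discordant pair. By Lemma 3.2(v), $\Phi(\eta)[M']$ is therefore not scale-symmetric. By Lemma 2.1(ii), either it has a discordant pair or $\tau_{ikl}\ne0$ for some $k,l\in M'$. In the second case, a move of $\eta_i$ alone makes $\{k,l\}$ discordant. The induction hypothesis now applies to $M'$.

*Step 3: signs.* Adding $\pi$ to one coordinate, which we call a *flip*, reverses the sign of $f$ and preserves discordance. Partition $\mathcal G\cap\Theta$ into classes of points joined in both directions by monotone paths in the slice, and fix a class $C$.

By Lemma 4.1, each move from a point of $C$, followed if necessary by a flip of one moved coordinate, stays in $C$. By Step 2, every point of $\mathcal G$ is thus congruent modulo $\pi$ to a point of $C$.

The group of even numbers of flips in $N$ permutes the classes. If $\{i,j\}$ is discordant somewhere in $\mathcal G$, it is discordant somewhere in $C$. Flipping $i$ and $j$ then preserves $C$, by Lemma 4.1. By Step 1 these pairs form a connected graph on $N$, so their flips generate the group. Hence $C=\mathcal G\cap\Theta$. ∎

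**Lemma 4.3 (Entering and leaving discordance).** Let $\theta\in\Theta$, and let $\Phi(\theta)[N]$ be twisted, with $|N|\ge3$.

(i) If it is not balanced, a monotone path leads from $\theta$ to a point with a discordant pair in $N$.

(ii) If it is not antibalanced, a monotone path leads from such a point to $\theta$.

Both paths move only coordinates in $N$.

*Proof.* Assume there is no discordant pair in $N$, since otherwise a constant path works. In case (i), Lemma 2.1 gives a negative triad $i,j,k$. Under (4), the entries $y_{ij}$ and $y_{ji}$ vanish at positive values of $\beta$. These values differ because $\tau_{ijk}\ne0$, and between them $\{i,j\}$ is discordant. The angle of $p_k+\beta q_k$ increases with $\beta$. In case (ii), use a positive triad and $\beta<0$. ∎

### 4.2 The reachable sets

**Theorem 4.4 (Reachable set of a twisted network).** Let $X$ be twisted and not balanced. Then every matrix in $\mathcal O(X)\setminus\mathcal A$ can be reached at any prescribed time $T>0$. If $X$ is also not antibalanced, then
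$$\mathcal R(X)=\mathcal O(X)\setminus\mathcal A .$$

*Proof.* Let $\Phi(p)\notin\mathcal A$ with $f(p)>0$, and let $\theta$ be the angles of $p$. The polynomials $f_{ij}$ and $f^2\tau_{ijk}$ are nonzero at $p^0$. So we can decrease every coordinate of $\theta$ slightly and obtain a point $\theta'$ at which $\Phi$ is twisted and outside $\mathcal A$. Lemmas 4.3(i), 4.2 and 4.3(ii), with $N=[n]$, give a monotone path from $0$ to $\theta'$. Extend it to $\theta$ and apply Corollary 3.4. The reverse inclusion follows from Theorem 3.3 and Lemma 3.1. ∎

**Theorem 4.5 (Reachable set of a symmetric network).** For symmetric $X\in\mathcal Z$, the set $\mathcal R(X)$ consists of the matrices $\operatorname{off}(D(W-X)^{-1}D)$, where $D$ and $W$ are positive diagonal and $W-X$ is positive definite. If $X$ is complete, some faction structure is unattainable.

*Proof.* When all $b_i>0$, the choice $q_i=(-1/b_i,0)$ gives
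$$\Phi(p)=\operatorname{off}\big(B^{-1}(W-X)^{-1}B^{-1}\big),\qquad W=\operatorname{diag}(\cot\theta_i).$$
Along a solution, $W-X$ is positive definite for small $t>0$. While this holds, all $\theta_i<\pi/2$. It cannot fail at a first time, because $\det(W-X)=f/\prod_i b_i>0$. Conversely, if $W-X$ is positive definite, apply Corollary 3.4 to the angles of $p_i=(1,t/w_i)$, $0\le t\le1$.

For the last claim, switch so that $x_{1j}<0$ for all $j\ne1$. If $M=(W-X)^{-1}$ had positive entries, then $((W-X)M)_{12}$ would be positive, whereas it is zero. So the switched network cannot become a single faction. ∎

## 5 Reachability with three self-appraisals

**Theorem 5.1 (One unbalanced triad suffices).** Let $X$ be generic, and let $K$ be an unbalanced triad of $X$. Then the closure of $\mathcal R_K(X)$ contains every $Y\in\mathcal O(X)$ with $Y[K]\notin\mathcal A$. Consequently, the following are equivalent for a faction structure $\sigma$:

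(i) $\sigma$ is attainable by $K$;

(ii) $\sigma$ is attainable by $[n]$;

(iii) $\mathcal O(X)$ contains a balanced matrix with structure $\sigma$.

For $n=3$ this follows from Theorem 4.4. In the rest of this section, $X$ is generic, $K=\{1,2,3\}$, and $J=[n]\setminus K$ is nonempty.

The idea is that the triad can change the lengths of the other vectors $p_j$ almost instantly, although only in a few directions. This is enough to make one $p_j$ very short. That vector then turns so fast that the remaining ones are effectively frozen, and its angle becomes a further control. The other individuals are recruited in this way one at a time.

### 5.1 Instantaneous motions

Put $m_j=|p_j|^2$ for $j\in J$. By (2) and Theorem 3.3, the condition $s_j=0$ becomes
$$\dot\theta_j=\frac1{m_j},\qquad \dot m_j=F_j(\theta):=-2\,\frac{\partial\log f}{\partial\theta_j},\qquad j\in J. \tag{7}$$
A *relaxed trajectory* is a solution of (7) with $\theta\in\Theta$ and $m>0$, driven by any continuous nondecreasing $\theta_K(t)$.

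Let $\Pi_J$ be the set of $m\ge0$ in $\mathbb R^J$ with at most one zero entry. Let $\mathcal C$ be the closure in $\Theta\times\Pi_J$ of the set of endpoints of relaxed trajectories from $(0,\mathbf 1)$, with angles read modulo $2\pi$.

Solutions of (7) depend continuously on their initial data and, in the uniform norm, on $\theta_K(\cdot)$. This has two consequences. First, a relaxed trajectory that starts in $\mathcal C$ stays in $\mathcal C$, since nearby endpoints can be continued with translates of its driving path. Second, as in Corollary 3.4, we may approximate $\theta_K$ by smooth paths with positive derivatives and prescribed end slopes. Thus
$$(\theta,m)\in\mathcal C,\ m>0\quad\Longrightarrow\quad\Phi(p)\in\overline{\mathcal R_K(X)} \tag{8}$$
for every $p$ with angles $\theta$ and with $|p_j|^2=m_j$ on $J$.

**Lemma 5.2 (Fast rotations).** Let $(\theta,m)\in\mathcal C$. Suppose a monotone path from $\theta$ to $\theta'$ moves only coordinates in $K$ and, possibly, one coordinate $j$ with $m_j=0$. Then $(\theta',m)\in\mathcal C$.

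*Proof.* Take endpoints $(\tilde\theta,\tilde m)$ that tend to $(\theta,m)$. If only coordinates in $K$ move, follow the translated path from $\tilde\theta$ in time $o(\min_l\tilde m_l)$. The $F_l$ are bounded near the path, so the changes in $\theta_J$ and $m$ tend to zero.

If $\theta_j$ moves, mix in the straight segment with a small weight so that $\theta_j$ increases strictly. Prescribe $\theta_K$ as a function of $\theta_j$ along the translated path. Then (7) reads
$$\frac{dm_i}{d\theta_j}=m_jF_i\quad(i\in J),\qquad \frac{d\theta_l}{d\theta_j}=\frac{m_j}{m_l}\quad(l\in J\setminus\{j\}).$$
This system preserves $m_j>0$. It is regular at $m_j=0$, where its right-hand side vanishes. Its endpoints therefore tend to $(\theta',m)$. ∎

For $k\in\{1,2\}$, define $g^k(\theta)=(f_{kj}(\theta)f_{jk}(\theta))_{j\in J}$.

**Lemma 5.3 (Impulses).** Let $(\theta,m)\in\mathcal C$, with $\{1,2\}$ discordant at $\theta$. If $k\in\{1,2\}$, $c\in\mathbb R$ and $m+cg^k(\theta)>0$, then $(\theta,m+cg^k(\theta))\in\mathcal C$.

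*Proof.* By approximation we may assume $m>0$. Fix $\theta_K$. Let $\Omega$ be the open set of $(\theta_J,m)$ with $m>0$, $\theta\in\Theta$ and $\{1,2\}$ discordant. Let $\mathcal C_0\subseteq\Omega$ be the corresponding slice of $\mathcal C$.

Take a point of $\mathcal C_0$, put $Y=\Phi(\theta)$, and choose any $\beta\in\mathbb R$. By Lemmas 4.1 and 5.2, we may turn $p_k$ to the direction of $p_k+\beta q_k$ without leaving $\mathcal C$. The derivative of the unit vector $p_j$ with respect to $\theta_j$ is $q_j$ plus a multiple of $p_j$. So, by (3), this turn adds $2\beta y_{kj}y_{jk}$ to $F_j$.

Hold the angles of $K$ fixed for a short time $t$, and then restore $\theta_K$ by the same two lemmas. As $t$ varies, we obtain a curve in $\mathcal C_0$ with initial velocity
$$\dot\theta_j=1/m_j,\qquad \dot m_j=F_j(\theta)+2\beta y_{kj}y_{jk}.$$
Divide by $|\beta|$ and let $\beta\to\pm\infty$. Both smooth vector fields $\pm(0,g^k)$ lie in the tangent cone of $\mathcal C_0$ at every point. Nagumo's theorem gives the claim. ∎

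### 5.2 Recruiting the other individuals

Let $E$ be the dense set of angles with finite rational tangent. Consider a family of subspaces $L(\phi)\subseteq\mathbb R^J$ indexed by $\phi\in E^J$. For $j\in J$, its *derived family* on $J\setminus\{j\}$ is
$$L^j(\psi)=\sum_{\phi_j\in E}\{\xi_{J\setminus\{j\}}:\ \xi\in L(\phi_j,\psi),\ \xi_j=0\}.$$
We call $L$ *ample* if two conditions hold. Every $L(\phi)$ projects onto any one coordinate and onto any two coordinates. When $|J|\ge2$, every $L^j$ is ample.

**Lemma 5.4 (Recruitment).** Let $L$ be ample. Let $C(\phi)$, $\phi\in E^J$, be relatively closed subsets of $\Pi_J$, not all empty, such that:

(P1) if $m\in C(\phi)$, $\xi\in L(\phi)$ and $m+\xi>0$, then $m+\xi\in C(\phi)$;

(P2) if $m\in C(\phi)$, $m_j=0$, and $\phi'$ differs from $\phi$ only at $j$, then $m\in C(\phi')$.

Then $C(\phi)=\Pi_J$ for every $\phi$.

**Lemma 5.5 (Generic networks have enough impulses).** Let $X$ be generic.

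(i) For every $\theta\in E^n$, we have $f(\theta)\ne0$ and $\Phi(\theta)$ is twisted.

(ii) The family $L(\phi)=\operatorname{span}\{g^k(\theta_K,\phi):k\in\{1,2\},\ \theta_K\in\mathbb R^3\}$ is ample.

Both lemmas are proved in Appendix A.

*Proof of Theorem 5.1.* Call $\theta\in\Theta$ *active* if a pair in $K$ is discordant at $\theta$. Fix $\phi\in E^J$. Let $\mathcal U(\phi)$ be the open set of $\theta_K$ for which $(\theta_K,\phi)\in\Theta$ and $\{1,2\}$ is discordant.

This set is nonempty. Indeed, Lemmas 5.5(i) and 3.2(iv) give $\theta_3\in E$ with $f_{12}f_{21}<0$. Then take $\theta_2=0$, and choose $\theta_1\in\{0,\pi\}$ so that $f>0$. By analyticity, the vectors $g^k(\theta_K,\phi)$ with $\theta_K\in\mathcal U(\phi)$ already span $L(\phi)$.

Let $C(\phi)$ be the set of $m$ such that $(\theta,m)\in\mathcal C$, where $\theta$ is active and $\theta_J=\phi$. By Lemma 4.2 with $N=K$ and Lemma 5.2, this closed set does not depend on the choice of $\theta$. The same lemmas with $N=K\cup\{j\}$ give (P2). In both cases Lemma 5.5(i) supplies the nonvanishing hypothesis of Lemma 4.2.

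Lemma 5.3 gives (P1), as follows. If $m_j=0$, first take a small step into the open orthant along a spanning vector with nonzero $j$th entry. Write the remaining displacement as a combination of spanning vectors. Apply small equal fractions of its terms cyclically, so as to stay near the straight segment and inside the orthant.

Since $X[K]$ is not balanced, Lemmas 4.3(i) and 5.2 give $\mathbf 1\in C(0)$. Lemma 5.4 now shows that $C(\phi)=\Pi_J$ for every $\phi\in E^J$.

Let $Y=\Phi(p)$ with $f(p)>0$ and $Y[K]\notin\mathcal A$. By density we may assume that the angles $\theta$ of $p$ lie in $E^n$. Lemma 4.3(ii) joins an active point to $\theta$ by a path that moves only $K$. Hence $(\theta,m)\in\mathcal C$ for all $m>0$, and (8) proves the first claim.

Finally, (i) implies (ii), and Theorem 3.3 shows that (ii) implies (iii). A balanced $Y$ has $Y[K]\notin\mathcal A$, and balance with structure $\sigma$ is an open condition. So the first claim shows that (iii) implies (i). ∎

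By Lemma 3.1, the attained factions persist after the inputs are switched off, for as long as the solution exists.

## 6 Classification of attainable faction structures

### 6.1 The parity law

Let $n=2\nu$ and let $H\subset[n]$ have $\nu$ elements. Regard rows as linear forms, and define $\mu_H(X)$ by
$$\bigwedge_{i\in H}\big(e_i^\top\wedge x_{i*}\big)=\mu_H(X)\,e_1^\top\wedge\dots\wedge e_n^\top .$$
Thus $\mu_H(X)=\pm\det X[H,[n]\setminus H]$, with a sign that depends only on $H$.

If $Y=\Phi_X(p)$, right multiplication by $U_X(p)$ sends $e_i^\top$ and $y_{i*}$ to the $i$th rows of $U_X(p)$ and $-U_X(q(p))$. The wedge product of these two rows is $e_i^\top\wedge x_{i*}$, because $p_i\wedge q_i=1$. Hence
$$f_X(p)\,\mu_H(Y)=\mu_H(X). \tag{9}$$
In particular, no input changes the sign of $\mu_H$.

**Lemma 6.1 (Balanced matrices in an orbit).** Let $X$ be generic.

(i) If $n$ is odd, every faction structure occurs in $\mathcal O(X)$.

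(ii) Let $n$ be even, and partition $[n]=P\cup Q\cup\{k,l\}$ with $|P|=|Q|=d$. There is a sign $\chi(X)$, depending on this partition, with the following properties. If $\mu_{P\cup\{k\}}(X)\mu_{P\cup\{l\}}(X)<0$, then every $\sigma$ with $\prod_i\sigma_i=\chi(X)$ occurs in $\mathcal O(X)$. For $\epsilon\in\{\pm1\}^n$,
$$\chi(\operatorname{diag}(\epsilon)X)=\chi(X)\,\epsilon_k^{\,d}\epsilon_l\prod_{j\in Q}\epsilon_j. \tag{10}$$

The proof is in Appendix A.

**Theorem 6.2 (Parity law).** Let $X$ be generic, and let $K$ be any set that contains an unbalanced triad of $X$.

(i) If $n$ is odd, all $2^{n-1}$ faction structures are attainable by $K$.

(ii) If $n$ is even and all $\mu_H(X)$ have the same sign, none is attainable.

(iii) If $n$ is even and the $\mu_H(X)$ take both signs, the structures attainable by $K$ are all the even ones, all the odd ones, or all structures.

*Proof.* By Theorem 5.1, we need only find the structures that occur in $\mathcal O(X)$. Statement (i) is Lemma 6.1(i).

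For (ii), suppose that $Y\in\mathcal O(X)$ is balanced with structure $\sigma$. The Perron–Frobenius theorem gives $u,v$ with sign pattern $\sigma$ such that $Yu=\lambda u$ and $Y^\top v=\lambda v$. Put $\gamma_i=v_i/u_i>0$ and $\Gamma=\operatorname{diag}(\gamma)$. Then $(\Gamma Y-Y^\top\Gamma)u=0$. So the two-form $\sum_i\gamma_i\,e_i^\top\wedge y_{i*}$ is degenerate, and its $\nu$th power vanishes:
$$\sum_H\mu_H(Y)\prod_{i\in H}\gamma_i=0 .$$
By (9), all terms are nonzero and have the same sign, which is a contradiction.

For (iii), any two $\nu$-subsets are linked by exchanges of single elements. Hence two subsets that differ by one exchange have minors of opposite signs. By Lemma 6.1(ii), some structure occurs. By Lemma 3.2(i), $\mathcal O(X)$ is invariant under switching an even number of individuals. ∎

**Corollary 6.3 (Random networks).** Let the off-diagonal entries of $X$ be independent, with densities symmetric about zero. With probability at least $1-4(3/4)^{n/2}$, the network has an unbalanced triad, and every such triad can attain every faction structure.

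*Proof.* Almost surely $X$ is generic, and it is balanced with probability $2^{-(n-1)^2}$. This settles odd $n$.

Let $n=2\nu$ and $d=\nu-1$. For an independent uniform $\epsilon\in\{\pm1\}^n$, the matrix $\operatorname{diag}(\epsilon)X$ has the same law as $X$. Condition on $X$. For $i=1,\dots,d-1$, we apply Lemma 6.1(ii) with $(k,l)=(2i-1,2i)$ and a set $Q_i$ chosen as follows.

Map the exponent vector of the character in (10) to its parities on the $\nu$ pairs $\{2j-1,2j\}$. As $Q_i$ varies, this image takes $2^{d-1}$ values: on the other $d$ pairs, every pattern of weight congruent to $d$ modulo $2$ occurs. We can therefore choose $Q_1,\dots,Q_{d-1}$ successively so that the images are linearly independent over $\mathbb F_2$.

The product of minors in the $i$th application is multiplied by $\epsilon_{2i-1}\epsilon_{2i}$. These characters are independent and have zero image. So all $2(d-1)$ characters are independent uniform signs. Each application thus independently produces a prescribed parity class with probability $1/4$. The failure probability is at most
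$$2(3/4)^{\nu-2}+2^{-(n-1)^2}\le4(3/4)^{\nu}.\qquad∎$$

### 6.2 Examples of the two obstructions

*No structure is attainable.* Case (ii) of Theorem 6.2 occurs on an open set for every even $n$. Choose complex linear forms $\ell_1,\dots,\ell_n$ on $\mathbb C^\nu$ in general position. Then any $\nu$ of them are independent, and their real parts form a real basis. Write $\operatorname{Im}\ell_i=\sum_jM_{ij}\operatorname{Re}\ell_j$ and take $X=\operatorname{off}(M)$. Then
$$\mu_H(X)=c\,|\det(\ell_i)_{i\in H}|^2,$$
with $c\ne0$ independent of $H$. Near $X$, no input leads to balance, not even the zero input.

*Only one parity is attainable.* Consider
$$X=\begin{bmatrix}0&1&-1&-1\\-1&0&1&-1\\1&-1&0&-1\\-1&-1&-1&0\end{bmatrix}.$$
The move (4) with $k=4$ and $\beta>1$ produces the factions $\{1,2,3\}$ and $\{4\}$. By Lemma 3.2(iv), $f^2\tau_{123}$ is a quadratic form in $p_4$ alone, and (4) shows that it equals $2a_4^2+6b_4^2$. So $\tau_{123}>0$ throughout $\mathcal O(X)$. By (9), every $Y\in\mathcal O(X)$ also satisfies
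$$y_{13}y_{24}>y_{14}y_{23},\qquad y_{21}y_{34}>y_{24}y_{31},\qquad y_{32}y_{14}>y_{34}y_{12}.$$
If $Y$ had positive off-diagonal entries, multiplying these inequalities would give $\tau_{123}<0$. Hence the single faction does not occur in $\mathcal O(X)$.

All these conditions are open. For generic matrices near $X$, the attainable structures are exactly the four splits of three against one.

## 7 Conclusion

Unrestricted self-appraisals can decide the outcome of the influence process. In a generic network of odd size, one unbalanced triad can produce any factions. For even size it can do as much as the whole group, and the only obstructions are the signs of the minors $\mu_H$ and the parity of the factions.

Several questions remain open. Our construction gives no estimate of the size of the inputs. We do not know whether two individuals with a discordant tie suffice. We also lack a closed formula that separates the three alternatives in Theorem 6.2(iii).

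## Appendix A: Supporting proofs

**Proof of Lemma 3.2.** For (i), use $q_i/\rho_i$ in the definition of $\Phi$.

For (ii), the identity $U_X(q)=-YU_X(p)$ gives $U_X(p')=U_Y(r)U_X(p)$. The maps $r_i\mapsto p_i'$ have determinant one, so they carry admissible choices of $q$ to admissible choices. The factor $U_X(p)$ then cancels in $\Phi$. Formula (3) is a $2\times2$ determinant.

For (iii), take $q_i=(0,1)$. If $B=\beta e_ke_k^\top$, then $(BY)^2=0$. So $\det(I-BY)=1$ and $(I-BY)^{-1}=I+BY$. Together with (ii), this gives (4).

For (iv), Cramer's rule expresses $fy_{ij}$ as the determinant of $U_X(p)$ with row $j$ replaced by row $i$ of $-U_X(q)$. Since $p_i\wedge q_i=1$, this equals the determinant of $U_X(p)$ with rows $i,j$ replaced by $e_i^\top,x_{i*}$. That proves the first assertion. By (4), the linear form $f_{ij}$ takes the value $fy_{ij}$ at $p_k$ and the value $fy_{ik}y_{kj}$ at $q_k$. The determinant formula follows.

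For (v), use (ii) with $r_i=(1,0)$ outside $N$. The rows of $U_Y(r)$ outside $N$ are unit vectors, so the determinant expressions just obtained give $\Phi_Y(r)[N]=\Phi_{Y[N]}(r_N)$. If $Z\Gamma=M$ is symmetric, then
$$Z(I-BZ)^{-1}\Gamma=M(I-\Gamma^{-1}BM)^{-1}$$
is symmetric. Apply this to $Z=Y[N]$, and use (i), (iii) and continuity. ∎

**Proof of Lemma 5.4.** Property (P1) extends to all targets $m+\xi\in\Pi_J$. Indeed, if the $j$th entry of the target is zero, add a small vector of $L(\phi)$ with positive $j$th entry and use closedness.

We induct on $|J|$. If $|J|=1$, then $L(\phi)=\mathbb R$. One set $C(\phi)$ contains $0$, so all do by (P2), and (P1) finishes the proof.

Let $|J|\ge2$, and call $\{m\in\Pi_J:m_j=0\}$ *facet $j$*. For any $m>0$ and any $\phi$, the affine space $m+L(\phi)$ meets a facet. To see this, choose $\xi\in L(\phi)$ whose ratios $\xi_j/m_j$ are pairwise distinct, and rescale it so that the smallest ratio is $-1$. Hence some $C(\phi)$ meets some facet.

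We claim that if some $C(\phi)$ meets facet $j$, then every $C(\phi)$ contains facet $j$. Put $J'=J\setminus\{j\}$ and
$$C^0(\psi)=\{m'\in\mathbb R^{J'}:\ m'>0,\ (0,m')\in C(\phi_j,\psi)\}.$$
By (P2) this set is independent of $\phi_j$. Let $C'(\psi)$ be its closure in $\Pi_{J'}$. We verify the hypotheses of the lemma for $C'$ and $L^j$.

For (P1), it suffices by approximation to start in $C^0(\psi)$. A vector of $L^j(\psi)$ is a finite sum of vectors with zero $j$th entry, taken from spaces $L(\phi_j,\psi)$. Apply small equal fractions of the summands cyclically, and change $\phi_j$ by (P2) between steps.

For (P2), let $m'\in C'(\psi)$ have $m'_l=0$, and let $\psi'$ differ from $\psi$ only at $l$. Choose $\eta\in L(\phi_j,\psi)$ and $\eta'\in L(\phi_j,\psi')$, each with $j$th entry $1$ and $l$th entry $-1$. Take $\tilde m\in C^0(\psi)$ close to $m'$, and put $\varepsilon=\tilde m_l$. Adding $\varepsilon\eta$ to $(0,\tilde m)$ brings us to facet $l$. There, change $\psi$ to $\psi'$, and then subtract $\varepsilon\eta'$. The result is a point $\tilde m+O(\varepsilon)$ of $C^0(\psi')$. In the limit, $m'\in C'(\psi')$.

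By induction, $C'(\psi)=\Pi_{J'}$ for all $\psi$. Closedness of $C(\phi)$ proves the claim.

Now take a point of facet $j$ with $m_l=\varepsilon$ small and all remaining entries equal to $1$. The step $\varepsilon\eta$ takes it to facet $l$. So the claim applies to every facet. Finally, each $m>0$ differs from a facet point by a vector of $L(\phi)$, and (P1) gives $m\in C(\phi)$. ∎

**Proof of Lemma 5.5.** Fix $\theta\in E^n$ and put $b_i=\tan\theta_i$. The polynomial $\det(I-BX)$ in $X$ has rational coefficients and constant term $1$, so it is nonzero at a generic $X$. The map $X\mapsto\Psi_X(b)$ is rational over $\mathbb Q$, and its differential at $0$ is the identity. It therefore pulls nonzero polynomials back to nonzero rational functions. Hence $Y=\Psi_X(b)$ is generic, and Lemma 3.2(i) gives (i).

For (ii), note that
$$g^k_j(\theta)=f(\theta)^2(1+b_k^2)(1+b_j^2)\,y_{jk}y_{kj}.$$
Divide coordinate $j$ of every $L(\phi)$ by $1+b_j^2$. This factor depends only on $\phi_j$, so the division commutes with forming derived families and does not affect ampleness.

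Suppose that some indices have been eliminated, in any order. Let $N$ consist of these indices and $K$. We construct two $N\times N$ matrices $G^1,G^2$ with the following properties.

(a) Their entries are polynomials over $\mathbb Q$ in the off-diagonal entries of $Y[N]$, and the two matrices are linearly independent over the corresponding field of rational functions.

(b) For every $\theta\in E^n$ and $k\in\{1,2\}$, the vector
$$\xi^k=\big(Y[l,N]\,G^k\,Y[N,l]\big)_{l\notin N}$$
belongs to the iterated derived space at $\theta_{[n]\setminus N}$.

These properties imply ampleness. For a row $r$ and a column $c$ of new indeterminates, (a) shows that
$$\rho(r,c)=\frac{rG^1c}{rG^2c}$$
is defined and is not independent of $(r,c)$. Hence $\xi^1_l$ and, for $l\neq l'$, $\xi^1_l\xi^2_{l'}-\xi^2_l\xi^1_{l'}$ are nonzero polynomials in the entries of $Y$. They do not vanish at the generic matrix $Y$.

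For $N=K$, take $G^k=e_ke_k^\top$. To eliminate one more index $j$, put $r=Y[j,N]$, $c=Y[N,j]$ and
$$G=(rG^2c)\,G^1-(rG^1c)\,G^2 .$$
The associated vector $\xi=\xi^2_j\xi^1-\xi^1_j\xi^2$ has $\xi_j=0$. Its remaining entries therefore lie in the next derived space for every $\theta_j\in E$. That space is closed and does not depend on $\theta_j$, so it also contains $\partial\xi/\partial b_j$.

Let $M=X(I-BX)^{-1}$, so that $\partial M/\partial b_j=Me_je_j^\top M$. An off-diagonal entry $y_{uv}$ with $u,v\ne j$ has derivative $y_{uj}y_{jv}$. An off-diagonal entry in row or column $j$ has derivative $M_{jj}$ times itself.

Since $G$ is bilinear in $(r,c)$, we get $\partial G/\partial b_j=G'+2M_{jj}G$. Here $G'$ comes from differentiating only the entries of $Y[N]$, and it is polynomial in the off-diagonal entries of $Y[N\cup\{j\}]$. By the product rule, $\xi$ and $\partial\xi/\partial b_j-2M_{jj}\xi$ have the form in (b) for $N\cup\{j\}$, with matrices
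$$\begin{bmatrix}G&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}G'&Gc\\rG&0\end{bmatrix}.$$
Finally, $Gc$ and $rG$ are $(rG^2c)^2$ times the gradients of $\rho$ in $r$ and in $c$. They are not both zero, so the two new matrices are linearly independent. This proves (a) and (b) for $N\cup\{j\}$. ∎

**Proof of Lemma 6.1.** For odd $n$, partition $[n]=P\cup Q\cup\{k\}$ with $|P|=|Q|$, and omit every mention of $l$ below. Call $Y$ *reduced* if
$$Y[P,k]=0,\qquad Y[k,Q]=0,\qquad \det Y[P,Q]\ne0,$$
and all other off-diagonal entries in row and column $k$ are nonzero.

*Step 1: reduction.* Define $u$ by $u_k=1$ and $u_Q=-X[P,Q]^{-1}X[P,k]$, with all other entries zero. Put $b_j=u_j/(Xu)_j$ for $j\in Q$, and $b_j=0$ otherwise. Then $(I-BX)u=e_k$. So column $k$ of $X(I-BX)^{-1}$ is $Xu$, and $X'=\Psi_X(b)$ satisfies $X'[P,k]=0$.

Apply the transposed construction to $X'$, with $P$ and $Q$ exchanged. It gives $b'$ supported on $P$ such that $Y=\Psi_{X'}(b')$ satisfies $Y[k,Q]=0$. Column $k$ does not change, because $B'X'e_k=0$.

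The construction is rational over $\mathbb Q$. At a reduced matrix it is defined and gives $b=b'=0$. Hence for generic $X$ it is defined and $Y$ is reduced. By Lemma 3.2(ii), $Y=\Phi_X(p)$ for some $p$ with
$$f_X(p)=\kappa:=\det(I-BX)\det(I-B'X')\ne0 .$$

*Step 2: the remaining pair.* Let $n$ be even, and put $\omega=\bigwedge_{i\in P}(e_i^\top\wedge y_{i*})$. The row $y_{k*}$ is supported on $P\cup\{l\}$, and $\omega$ does not involve $e_k^\top$. Hence the forms that define $\mu_{P\cup\{k\}}(Y)$ and $\mu_{P\cup\{l\}}(Y)$ are
$$y_{kl}\,\omega\wedge e_k^\top\wedge e_l^\top\qquad\text{and}\qquad y_{lk}\,\omega\wedge e_l^\top\wedge e_k^\top .$$
It follows that
$$\mu_{P\cup\{k\}}(Y)\,\mu_{P\cup\{l\}}(Y)=-y_{kl}y_{lk}\,(\det Y[P,Q])^2 .$$
By (9), the hypothesis in (ii) gives $y_{kl}y_{lk}>0$.

*Step 3: balance.* Let $z$ be small and supported on $P\cup Q$. For $i\in P$ and $j\in Q$, the entries $(i,k)$ and $(k,j)$ of $\Psi_Y(z)$ are, to first order,
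$$\sum_{j'\in Q}y_{ij'}z_{j'}y_{j'k}\qquad\text{and}\qquad\sum_{i'\in P}y_{ki'}z_{i'}y_{i'j}.$$
This linear map of $z$ is invertible. So we can give these entries the signs of $y_{ki}$ and $y_{jk}$, respectively, while $\det(I-\operatorname{diag}(z)Y)$ stays positive.

Every tie of $k$ is now nonzero and has the same sign in both directions. The move (4) at $k$ with large $\beta$ gives a balanced matrix $Z$. Its structure $\sigma^*$, normalized by $\sigma^*_k=1$, satisfies
$$\prod_i\sigma^*_i=\operatorname{sign}\Big(y_{lk}\prod_{i\in P}y_{ki}\prod_{j\in Q}y_{jk}\Big).$$
Moreover $Z=\Phi_X(p')$, where $f_X(p')$ has the sign of $\kappa$. By Lemma 3.2(i), switching $Z$ by any sign vector with product $\operatorname{sign}\kappa$ gives a matrix in $\mathcal O(X)$. Thus every $\sigma$ whose product equals
$$\chi(X):=\operatorname{sign}\Big(\kappa\,y_{lk}\prod_{i\in P}y_{ki}\prod_{j\in Q}y_{jk}\Big)$$
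occurs in $\mathcal O(X)$. For odd $n$, one of $\sigma$ and $-\sigma$ has this product, which proves (i).

Finally, replace $X$ by $DX$ with $D=\operatorname{diag}(\epsilon)$. In Step 1, the matrices $B,X',B',Y$ become $BD,DX',B'D,DY$, and $\kappa$ is unchanged. This gives (10). ∎
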